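# One Cell at a Time: A Short Proof of the Loss Bound for Evolving Past Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen and van Erven introduced the evolving past posteriors (EPP) algorithm to track experts that learn from their own subsequence of the data. Their main theorem says that EPP gives the data at least as much probability as a mixture over all partitions into subsequences.

We give a short proof of this theorem, for freezing and sleeping together and for every mixing scheme. Unrolling the algorithm's update gives, for each round, a probability distribution on the subsequences that end in that round. The theorem is Kraft's inequality for these distributions. The argument also identifies the exact gap in the bound.

## 1 Introduction

In prediction with expert advice, a learner forecasts a sequence of outcomes with the help of a set of experts. Freund's problem asks the learner to compete with a reference that partitions the rounds into *cells* and assigns an expert to each cell. Bousquet and Warmuth [1] solved it with mixing past posteriors (MPP). Koolen and van Erven [6] extended MPP to experts that learn only from their own cell and are given as expert hidden Markov models (EHMMs). Outside its cell such an expert either keeps its state (*freezing*) or lets it evolve without observations (*sleeping*).

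**The Loss Bound.** The main theorem of [6] states that their algorithm, EPP, satisfies

$$
P(x_{1:T})\;\ge\;\sum_{\mathbb C}\beta(\mathbb C)\,\mathfrak H_{\mathbb C}(x_{1:T}).
$$

Here $\mathbb C$ ranges over all partitions, $\beta(\mathbb C)$ is a prior weight, and $\mathfrak H_{\mathbb C}$ runs a separate copy of the EHMM on each cell. The bound is not immediate, because EPP does not in general predict with the mixture on the right. It mixes its own earlier posteriors, each of which has a different normalising constant.

**Earlier Proofs.** The proof in [6, Appendix B] goes backwards through the rounds, choosing a predecessor for each and keeping track of all the partly built cells. It is the only earlier proof of the full theorem that we know.

For black-box experts and one reference sequence at a time, there are the original analysis of MPP [1], a simplified analysis by Cesa-Bianchi, Gaillard, Lugosi and Stoltz [2], and the Bayesian interpretation by Koolen, Adamskiy and Warmuth [5], which is developed further in [9, 10]. Of these, [5] is closest to our argument (see Section 5). Bounds for single partitions do not by themselves give the theorem: adding them up loses a factor equal to the number of partitions.

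**Three-Round Example.** We give each cell $C$ a weight $w(C)$: its prior weight times the likelihood ratio of the EHMM against EPP on that cell. The theorem then says that the products of cell weights, summed over partitions, total at most one. We will see that the weights of the cells ending in any given round sum to one. For three rounds, with $w_{13}$ short for $w(\{1,3\})$ and so on, this means

$$
w_1=1,\qquad w_2+w_{12}=1,\qquad w_3+w_{13}+w_{23}+w_{123}=1.
$$

Grouping the five partitions by the cell that contains round 3 gives

$$
w_3\,(w_2w_1+w_{12})+w_{13}\,w_2+w_{23}\,w_1+w_{123}.
$$

This is an average of numbers that are at most one. The general proof works in the same way.

### 1.1 Overview

Section 2 fixes notation, and Section 3 defines the reference schemes and the algorithm. Section 4 contains the theorem and its complete proof, which relies on no outside result. Section 5 compares the proof with earlier work.

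## 2 Preliminaries

**Log Loss.** In round $t$ each base expert $e$ announces a distribution $p^e_t$ on outcomes. The learner then announces its own distribution, and the outcome $x_t$ is revealed. If the learner gave $x_t$ probability $m_t$, its cumulative loss is $-\log\prod_t m_t$. Throughout, we fix arbitrary outcomes $x_1,\dots,x_T$ and arbitrary expert predictions.

**Cells and Partitions.** Let $1{:}T=\{1,\dots,T\}$. A *cell* is a nonempty set $C\subseteq 1{:}T$, and $x_C$ is the corresponding subsequence of the data. We list the elements of $C$ as $t_1<\dots<t_n$ and put $t_0=0$. A *partition* of $A\subseteq 1{:}T$ is a family of disjoint cells with union $A$. The empty set has one partition, the empty family.

**Mixing Schemes.** A *mixing scheme* $\beta$ specifies, for each round $t$, a distribution $\beta_t$ on $\{0,\dots,t-1\}$. It gives cells and partitions the prior weights

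$$
\beta(C)=\prod_{i=1}^{n}\beta_{t_i}(t_{i-1}),\qquad
\beta(\mathbb C)=\prod_{C\in\mathbb C}\beta(C).
$$

## 3 Evolving Past Posteriors

This section restates the definitions of [6] in matrix notation. Distributions on states are row vectors, and $\mathbf 1$ is the all-ones column vector. For an uncountable state space, read measures for row vectors and nonnegative kernels for matrices.

### 3.1 EHMMs

An EHMM $\mathfrak H$ has a hidden Markov chain with initial distribution $\mu$ and transition matrix $K$, so that $K\mathbf 1=\mathbf 1$. In state $q$ it draws a base expert from a distribution $p_\downarrow^q$, and then draws the outcome from that expert's prediction. We collect the resulting probabilities of $x_t$ in the diagonal matrix $D_t$:

$$
D_t(q,q)=\sum_e p_\downarrow^q(e)\,p_t^e(x_t).
$$

### 3.2 Freezing & Sleeping

The copy of $\mathfrak H$ that serves cell $C$ produces outcomes only in rounds $t_1,\dots,t_n$.

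**Freezing.** The chain starts in round $t_1$ and makes one transition between consecutive rounds of the cell:

$$
\mathfrak H_C(x_C)=\mu\,D_{t_1}\,K\,D_{t_2}\cdots K\,D_{t_n}\mathbf 1 .
$$

**Sleeping.** The chain starts in round 1 and makes a transition after every round:

$$
\mathfrak H_C(x_C)=\mu\,K^{t_1-1}D_{t_1}\,K^{t_2-t_1}D_{t_2}\cdots K^{t_n-t_{n-1}}D_{t_n}\mathbf 1 .
$$

To treat the two together, let $S=I$ for freezing and $S=K$ for sleeping, and put $G_{j,t}=S^{\,t-1-j}D_tK$ for $0\le j<t$. Since $K\mathbf 1=\mathbf 1$, both definitions become

$$
\mathfrak H_C(x_C)=f(C)\mathbf 1,\qquad\text{where}\quad f(C)=\mu\,G_{t_0,t_1}G_{t_1,t_2}\cdots G_{t_{n-1},t_n}. \tag{1}
$$

For a partition $\mathbb C$ of $1{:}T$, the reference probability is $\mathfrak H_{\mathbb C}(x_{1:T})=\prod_{C\in\mathbb C}\mathfrak H_C(x_C)$.

### 3.3 The Algorithm

EPP keeps a table of distributions on states. Initially its only entry is $\pi_0=\mu$. In round $t$ it does the following.

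1. Mix entries $0,\dots,t-1$ with weights $\beta_t$ to obtain a distribution $\lambda_t$.
2. Predict as $\mathfrak H$ would from a state drawn from $\lambda_t$. The outcome receives probability $m_t=\lambda_tD_t\mathbf 1$.
3. Multiply entries $0,\dots,t-1$ on the right by $S$, and append $\pi_t=\lambda_tD_tK/m_t$ as entry $t$.

The probability of the data is $P(x_{1:T})=\prod_{t=1}^T m_t$.

We use $\pi_j$ only for the value of entry $j$ at its creation. (This entry has index $j+1$ in [6].) At the start of round $t$ the entry equals $\pi_jS^{\,t-1-j}$. Hence

$$
m_t\,\pi_t=\sum_{j=0}^{t-1}\beta_t(j)\,\pi_j\,G_{j,t}. \tag{2}
$$

## 4 Loss Bound

**Theorem 1** ([6, Theorem 3]). *For freezing and for sleeping, and for every EHMM, mixing scheme, data sequence and sequence of expert predictions,*

$$
P(x_{1:T})\;\ge\;\sum_{\mathbb C}\beta(\mathbb C)\,\mathfrak H_{\mathbb C}(x_{1:T}),
$$

*where the sum is over all partitions of $1{:}T$.*

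**Proof.** Suppose first that all $m_t$ are positive. Put

$$
m(C)=\prod_{t\in C}m_t,\qquad w(C)=\frac{\beta(C)\,\mathfrak H_C(x_C)}{m(C)} .
$$

*Step 1: the cells ending in round $t$ have total weight one.* Adopt the conventions $\max\emptyset=0$, $\beta(\emptyset)=m(\emptyset)=1$ and $f(\emptyset)=\mu$. Unrolling (2) gives

$$
\pi_t=\sum_{C:\,\max C=t}\frac{\beta(C)}{m(C)}\,f(C). \tag{3}
$$

Indeed, (3) holds for $t=0$. A set with maximum $t\ge1$ arises in exactly one way by appending $t$ to a set with maximum $j<t$, and appending $t$ multiplies the summand on the right by $\beta_t(j)G_{j,t}/m_t$. So (3) follows from (2) by induction. Multiplying (3) by $\mathbf 1$ and using (1), we get for $t\ge 1$

$$
\sum_{C:\,\max C=t}w(C)=\pi_t\mathbf 1=1. \tag{4}
$$

*Step 2: the partitions have total weight at most one.* For $A\subseteq 1{:}T$, let $Z(A)$ be the sum of $\prod_{C\in\mathbb C}w(C)$ over all partitions $\mathbb C$ of $A$. We show $Z(A)\le1$ by induction on $|A|$, starting from $Z(\emptyset)=1$. For nonempty $A$, group the partitions by the cell that contains $\max A$. The induction hypothesis and (4) give

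$$
Z(A)=\sum_{\substack{C\subseteq A\\ \max C=\max A}}w(C)\,Z(A\setminus C)\;\le\sum_{C:\,\max C=\max A}w(C)\;\le\;1. \tag{5}
$$

Every partition of $1{:}T$ has $\prod_{C\in\mathbb C}m(C)=P(x_{1:T})$. Therefore

$$
\frac{\sum_{\mathbb C}\beta(\mathbb C)\,\mathfrak H_{\mathbb C}(x_{1:T})}{P(x_{1:T})}=Z(1{:}T)\le1, \tag{6}
$$

as required.

*Zero probabilities.* If some $m_t=0$, then $P(x_{1:T})=0$ and the update is undefined. Set $\pi_t=0$ in every such round and continue. Equation (2) still holds, because its right side is a nonnegative vector of total mass $m_t$. It remains true, with the same vectors $\pi_t$, when each zero $m_t$ is replaced by $\varepsilon>0$. The argument above then applies, with $\pi_t\mathbf 1\le1$ in (4). Letting $\varepsilon\downarrow0$ shows that the sum over partitions is zero too. ∎

### 4.1 Special Cases

Keeping one term of the sum shows that EPP's log loss exceeds that of $\mathfrak H_{\mathbb C}$ by at most $-\log\beta(\mathbb C)$. This is Corollary 2 of [6]. If the states are the base experts, each state selects itself, and $K=I$, then both variants of EPP are MPP. In that case Theorem 1 is the improved MPP bound of [6, Corollary 3].

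### 4.2 The Gap in the Bound

Assume $P(x_{1:T})>0$. By (4), $w$ is a probability distribution on the cells that end in any given round, so we can try to sample a partition. Start with $A=1{:}T$. While $A$ is nonempty, draw a cell $C$ ending in round $\max A$ according to $w$. If $C\subseteq A$, remove $C$ from $A$. Otherwise stop and declare a *collision*.

**Corollary 1.** *If $P(x_{1:T})>0$, then*

$$
\sum_{\mathbb C}\beta(\mathbb C)\,\mathfrak H_{\mathbb C}(x_{1:T})=P(x_{1:T})\cdot\Pr(\text{no collision}).
$$

**Proof.** The probability of finishing from $A$ without a collision is $1$ for $A=\emptyset$, and it obeys the recursion for $Z$ in (5). It therefore equals $Z(A)$. Now apply (6). ∎

In the three-round example a collision occurs only if we draw $\{1,3\}$ and then $\{1,2\}$, so the ratio (6) is $1-w_{13}w_{12}$. For the fixed-share scheme, which is studied separately in [7], each $\beta_t$ is supported on $\{0,t-1\}$. Every cell of positive weight is then an interval, so $A$ remains an initial segment and no collision occurs. Theorem 1 thus holds with equality for this scheme.

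## 5 Discussion

**Cells vs Rounds.** The induction in [6] removes one round at a time, so its hypothesis has to describe unfinished partitions. It sums over suffixes of predecessor choices, restricts them by a consistency predicate, and carries separate products for finished and unfinished cells. An auxiliary lemma treats each $\lambda_t$ as an EHMM on the future rounds and expands it into earlier, conditioned EHMMs.

Dividing by $m(C)$ makes all of this unnecessary. The algorithm enters only through (4), which concerns single cells and expresses that a posterior sums to one. Partitions enter only through (5), which concerns nonnegative numbers. Because (5) removes a whole cell, what remains is a smaller instance of the same problem.

**Origins of the Two Steps.** Following one expert along its subsequence, and keeping one term of the mixture in each round, is the idea behind Bousquet and Warmuth's analysis [1]. In our notation it corresponds to the inequality $w(C)\le1$.

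Weighting an expert by its likelihood ratio against the learner, over the rounds in which it is awake, comes from the specialist framework [3, 4]. Koolen, Adamskiy and Warmuth [5] construct a prior on sleep patterns under which MPP is Bayesian prediction with specialists. Expansion (3) is an EHMM counterpart of that idea. It is obtained by direct substitution, with no prior on sleep patterns to construct.

Step 2 is the usual induction behind Kraft's inequality [8]. Listing the cells of each partition by decreasing maximum gives a prefix-free code for partitions, and (4) supplies the probabilities of the next symbol. Our contribution is the observation that (3) provides exactly the normalisation that this code needs.

## 6 Conclusion

We derived the EPP loss bound from two facts: each posterior is a mixture over the cells that end in its round, and a partition can be read off one cell at a time from the end. The proof covers freezing and sleeping at once, and shows that the relative gap in the bound is a collision probability.
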